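# Within One Time-Slot of Optimal at Every Load: Greedy Scheduling in Large Multi-Channel Wireless Networks with I.I.D. Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink with $n$ users, $n$ channels and i.i.d. ON-OFF connectivity. The Delay-based Server-Side-Greedy (D-SSG) policy is known to be within one time-slot of optimal in its delay *rate-function*, for a fixed load and threshold as $n\to\infty$. We prove that the one-slot guarantee holds for the *probabilities themselves*, at finite $n$ and uniformly in the load.

Let the arrivals be bounded, i.i.d. across users and time, and of variance bounded below. Let $n$ exceed a constant that does not depend on the load. Then, at every load below capacity and for every threshold $b\le e^{cn}$, the largest delay is no more likely to exceed $b+1$ under D-SSG than to exceed $b$ under any causal policy. Near capacity this holds for all $b$. At other loads, the excluded thresholds have doubly exponentially small violation probability. The shift cannot be removed.

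Under the same assumptions, the mean packet delay of D-SSG is within $O(\log^2 n/n)$ time-slots of optimal. For bounded stationary traffic with arbitrary correlations, two slots suffice over a stated range of thresholds, up to the probability of an explicit irregular-arrival event.

## I. Introduction

An OFDM base station assigns hundreds of channels to hundreds of users in every time-slot, so it can afford only a simple rule. The standard model has $n$ queues and $n$ servers, with random connectivity between them. Ji, Gupta, Sharma, Lin and Shroff [1] proposed the D-SSG policy for this model. The servers act one after another, and each takes the oldest packet that it can reach. This costs $O(n^2)$ operations per slot.

One line of work measures delay by a rate-function: the load and a threshold $b$ are fixed, and one computes the exponential decay rate in $n$ of the violation probability. This approach was developed for queue lengths in [2], [3] and for packet delays in [4], [5], [6]. The optimal policies in [4], [5] compute maximum-weight matchings. The main result of [1] is that the rate-function of D-SSG at threshold $b+1$ is at least the optimal one at $b$.

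Such a result leaves an unspecified factor $e^{o(n)}$, so it does not compare the probabilities in any given system. It also gives no control when the load approaches capacity as $n$ grows, and the relevant probabilities need not be exponentially small there.

A second line of work studies queue lengths. Exact stochastic optimality has been obtained for certain symmetric systems [7], [8], [9], and order-optimal mean delay for a single server [10]. For a fixed system in heavy traffic, MaxWeight is asymptotically optimal under complete resource pooling [11]. Its mean weighted backlog is then within $O(\log(1/\epsilon))$ of optimal at distance $\epsilon$ from capacity [12]. These results do not compare the distribution of the largest packet delay with the optimum.

The simulations in [1] suggest that more is true, since D-SSG stays close to the matching-based policies over almost all simulated thresholds. We therefore ask: *in a given system, at a given load and reliability target, how much later must the deadline be under D-SSG than under the best scheduler?*

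Our contributions are as follows.

First, we show that the answer is one time-slot (Theorem 1). This holds for bounded i.i.d. traffic with variance bounded below, all large $n$, all loads below capacity, and all thresholds up to $e^{cn}$. There is no multiplicative loss. To our knowledge, no comparison of this kind, uniform in the load, was known for any policy in this model.

Second, under the same assumptions, D-SSG holds on average only $O(\log^2 n)$ more packets in the whole system than any other policy (Theorem 2). The gap does not grow as the load approaches capacity.

Third, for correlated traffic we prove a two-slot comparison with an explicit error term (Theorem 3). The rate-function theorem of [1] follows from the same result.

The analysis in [1] groups packets into frames and gives up order $\sqrt n$ servers in every slot, which is impossible near capacity. We instead compare D-SSG with a pooled queue and charge its losses essentially only at the two ends of a busy period. Comparison with a pooled queue is a classical method; see [13] for a use of it that is uniform in the load. D-SSG is also a form of first-come first-served matching. The product-form results for such matchings [14] need an i.i.d. interleaving of packets and servers, which a slotted system does not have.

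Section II gives the model, and Section III gives lower bounds for all policies. Section IV states the results and the main steps, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

There are $n$ FIFO queues and $n$ servers. In each time-slot, each queue-server pair is connected with probability $q\in(0,1)$, independently across pairs and slots. We write $\alpha=1-q$. A server can remove one packet from one connected queue per slot, and a queue may use several servers.

Queue $i$ receives $A_i(t)\in\{0,\dots,L\}$ packets at the start of slot $t$. The arrivals are stationary and independent of the channels. Let $A(t)=\sum_iA_i(t)$ and $A(t_1,t_2)=\sum_{t=t_1}^{t_2}A(t)$.

A server is *live* in a slot if it is connected to at least one queue, and *dead* otherwise. Let $S(t)$ be the number of live servers, and define $S(t_1,t_2)$ as the corresponding sum. Empty sums are zero. Since $\mathbb ES(t)=n(1-\alpha^n)$, no policy can sustain a rate above $1-\alpha^n$ per user.

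**Assumption 1.** The $A_i(t)$ are i.i.d. across $i$ and $t$, with variance at least $v>0$ and mean $p<1-\alpha^n$.

This implies $p\ge v/L$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q,L,v$ and may change from line to line. We take $n$ to be large in terms of the same parameters. **No constant depends on the load or on the arrival law in any other way.**

### A. Performance Objectives

Start the system empty. Let $W(t)$ be the largest packet delay at the start of slot $t$, and let $Q(t)$ be the total backlog after the arrivals of that slot. For a policy $\pi$ and an integer $b\ge0$, define

$$P_\pi(b)=\liminf_{t\to\infty}\mathbb P(W(t)>b),\qquad \bar Q_\pi=\liminf_{t\to\infty}\mathbb EQ(t).$$

These are the steady-state quantities when the corresponding limits exist. A policy is *causal* if it does not know the channels of future slots. It may know all future arrivals, and it may be tuned to $b$.

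In the proofs we shift time so that the system starts in slot $-T$. The violation event is then that some packet from a slot $\le0$ remains after slot $b$. Arrivals and channels are defined for all integer times, and the system ignores those before $-T$. All our upper bounds are uniform in $T$.

## III. Lower Bounds for All Policies

For $u\ge0$, define

$$D_u=A(-u,0)-nu,\qquad D'_u=A(-u,0)-S(-u,-1),$$

and let $Y=\sup_uD_u$ and $Y'=\sup_uD'_u$. By Loynes' formula [15], these are the backlogs of a single pooled queue that uses all servers, or all live servers, respectively.

**Lemma 1.** *Every policy satisfies $\bar Q_\pi\ge\mathbb EY'\ge \mathbb EY$ and*

$$P_\pi(b)\ge\mathbb P\big(Y'>S(0,b)\big).\tag{1}$$

*Every causal policy satisfies*

$$P_\pi(b)\ge\alpha^{n(b+1-j)}\,\mathbb P(Y>nj),\qquad j=0,\dots,b+1.\tag{2}$$

*Proof.* Under any policy, $Q(0)\ge\max_{u\le T}D'_u\ge \max_{u\le T}D_u$. Letting $T\to\infty$ gives the first two claims.

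If $Q(0)>nj$, some packet from a slot $\le0$ is present at the start of slot $j$. Given the arrivals and the past, its queue is disconnected from all servers in slots $j,\dots,b$ with probability $\alpha^{n(b+1-j)}$. ∎

Inequality (2) is the finite-$n$ form of the argument for Theorem 1 of [1]. We also need the bounds of Kingman and Ross [16], [17], with an overshoot that is a small fraction of a slot.

**Lemma 2.** *There is a constant $\delta_0>0$ with the following property. Under Assumption 1, let $Z$ be either $A(0)-n$ or $A(0)-S(0)$, and suppose $\mathbb EZ=-n\delta$ with $0<\delta\le\delta_0$. Then $\mathbb Ee^{\eta Z}=1$ for some $\eta$ with $c\delta\le\eta\le C\delta$ and $e^\eta\le\alpha^{-1/2}$. The maximum $Z^*\ge0$ of the random walk with increments $Z$ satisfies*

$$e^{-\eta(y+n/8)}\le\mathbb P(Z^*>y)\le\mathbb P(Z^*\ge y)\le e^{-\eta y},\qquad y\ge0.\tag{3}$$

The proof is in Appendix A. The last inequality is trivial for $y<0$.

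Note that $Y-n$ and $Y'-S(0)$ are the suprema of the two walks over one or more steps. Their tails at $y\ge0$ therefore obey (3). Also, $\mathbb P(Y\ge y)$ and $\mathbb P(Y'\ge y)$ are at most $e^{-\eta(y-n)}$ for all $y$, each with its own $\eta$.

## IV. Delay-based Server-Side-Greedy (D-SSG)

### A. Algorithm Description

Order the packets by arrival slot, then by queue index, then by position in the queue. "Older" means earlier in this order. Under D-SSG the servers act in index order. Each removes the oldest packet in the queues connected to it, and idles only if all these queues are empty. This is the policy of [1], with its tie-breaking rule. We denote it by $G$.

Equivalently, each server *inspects* the nonempty queues in the order of their head-of-line (HOL) packets until it finds a connected one. Each inspection uses a new channel variable. The numbers of failed inspections of the packets in a queue are therefore independent copies of a variable $\Gamma$ with $\mathbb P(\Gamma\ge g)=\alpha^g$.

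We use two elementary properties, versions of which underlie the equivalence and dominance lemmas of [1].

- **(P1)** The departure of a packet does not depend on younger packets.
- **(P2)** Adding packets, or forcing some servers to idle, can only enlarge the set of unserved packets.

Property (P1) is immediate. For (P2), use induction over servers: if the larger system removes a packet that the smaller one holds, then it is the oldest reachable packet in both. By (P2), the lower limits defining $P_G$ and $\bar Q_G$ are increasing limits.

By (P1), we may delete all arrivals after slot 0. Let $M$ be the number of servers, counted from the start of slot 0, that act before the system is empty. Let $M'$ count only the live ones. The violation event at threshold $b$ is

$$\{M>n(b+1)\}=\{M'>S(0,b)\}.$$

### B. Main Results

**Theorem 1.** *There are constants $c,\gamma,n_0>0$, depending only on $q,L,v$, such that the following holds under Assumption 1 for $n\ge n_0$. For every causal policy $\pi$ and every $b\le e^{cn}$,*

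$$\boxed{P_G(b+1)\le P_\pi(b).}\tag{4}$$

*If $1-p<\gamma/n$, then (4) holds for all $b$ and all policies, causal or not. If $1-p\ge\gamma/n$ and $b>e^{cn}$, then $P_G(b+1)\le e^{-cb}$.*

In particular, $P_G(b+1)\le P_\pi(b)+\exp(-ce^{cn})$ for every load, threshold and causal policy. Close to capacity, the largest delay under D-SSG is stochastically dominated by one plus the largest delay under any policy. In the heavy-traffic limit the shift can be dropped.

**Corollary 1.** *Under Assumption 1, if $n\ge n_0$ and $1-p<\gamma/n$, then every policy satisfies $P_G(b)\le e^{Cn(1-\alpha^n-p)}P_\pi(b)$ for all $b$.*

*Remark:* The shift in (4) cannot be dropped in general. Take Bernoulli arrivals with a fixed mean $p\in(0,1)$, and take $b=0$. By (P2), we may start empty in slot 0. With probability at least $1/2$, more than $pn/2+1$ packets arrive. Then either an older packet is left over, or the youngest packet finds at most $n(1-p/2)$ free servers. Hence $P_G(0)\ge\frac12\alpha^{n(1-p/2)}$. The optimal policies of [5] achieve $\alpha^{n-o(n)}$.

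**Theorem 2.** *Under Assumption 1 and for $n\ge n_0$, every policy, causal or not, satisfies $\bar Q_G\le\bar Q_\pi+C\log^2n$.*

By Little's law, the steady-state mean packet delay of D-SSG is thus within $O(\log^2n/n)$ slots of optimal, uniformly in the load.

For correlated traffic, fix $\kappa>0$ and integers $h\ge1$ and $U\ge n^2$. Call an arrival sequence *regular* if, for every $u\ge0$:

- **(R1)** $A(-u-r+1,-u)\ge\kappa nr$ for all $r\ge h+u/U$;
- **(R2)** $A(-u,0)\le(n-2)u$ whenever $u>U$.

Thus the traffic does not nearly vanish over long windows, and an overload that reaches slot 0 lasts at most about $U$ slots.

**Theorem 3.** *Let the arrivals be any stationary process bounded by $L$, and let $\varepsilon$ be the probability that they are not regular. There are constants $c,C,n_0$, depending only on $q,L,\kappa$, such that if $n\ge n_0$, $h\log U\le cn$ and $b\le U/2$, then every causal policy satisfies*

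$$P_G(b+2)\le P_\pi(b)+\varepsilon,\qquad P_G(b+1)\le U^{Ch}P_\pi(b)+\varepsilon.$$

*Remark:* Consider stationary traffic that satisfies Assumptions 2 and 3 of [1], with a fixed mean $p\in(0,1)$. Take $\kappa=p/2$ and $U=n^2$. A union bound gives $\varepsilon\le n^3e^{-c'nh}$ for all $h$ above a constant, where $c'>0$ depends on the traffic. Choosing $h$ of order $n/\log n$ gives the two-slot bound with error $e^{-\Omega(n^2/\log n)}$. Choosing $h$ to be an arbitrarily large constant in the second inequality gives the rate-function theorem of [1].

The theorems are proved in Appendices E and F, using the results of the next two subsections.

### C. A Smoothed Loynes Formula

Let $G_K$ be the variant of D-SSG in which a server gives up after $K$ inspections. By (P2), it is enough to bound $M$ under $G_K$.

For a slot $a\le0$, we define three quantities.

- $R_a$ is the least integer $R\ge1$ such that $A(a-r+1,a)\ge\kappa nr$ for all $r\ge R$. It is $\infty$ if there is none.
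- $\tau_a$ is the first moment after the arrivals of slot $a$ at which, under $G_K$, fewer than $K$ queues hold packets from slots $\le a$.
- $\rho_a$ is $a+1$ minus the arrival slot of the oldest such packet at $\tau_a$. It is 0 if no such packet remains.

At $\tau_a$, each queue holds at most $L\rho_a$ of these packets. The next lemma says that when few queues remain, they hold only recent packets. In Lemmas 3 and 4, $n$ is large in terms of $q,L,\kappa$, and we condition on an arbitrary arrival sequence $\mathbf A$.

**Lemma 3.** *If $K\le\kappa n/(60L)$, then $\mathbb E[\alpha^{-3KL\rho_a}\mid\mathbf A]\le2\alpha^{-3KLR_a}$.*

**Lemma 4.** *If also $\alpha^K\le q$, then for every integer $x\ge0$,*

$$\mathbb P(M>x\mid\mathbf A)\le2K\sum_{u\ge0}e^{2(x+nu)\alpha^{K-3}}\,\alpha^{\,x-D_u-KL(R_{-u-1}+R_0)}.\tag{5}$$

Both are proved in Appendix B. A pooled queue has $M=\max_uD_u$, and (5) replaces this maximum by a sum of the terms $\alpha^{x-D_u}$. Each server needed beyond the pooled requirement costs a factor $\alpha$. This matches the cost of an outage in (2).

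Averaging over the arrivals gives the following bounds, proved in Appendix C. Here $\gamma$ is the constant fixed in Proposition 2 below.

**Proposition 1.** *Let Assumption 1 hold with $1-p\ge\gamma/n$. For integers $n^2\le U\le e^{cn}$ and $0\le x\le nU$, and for $y\ge0$,*

$$\mathbb P(M>x)\le\mathbb P(Y>x-y)+U^C\,\mathbb E\alpha^{\max(x-Y,\,y)}+e^{-cU/n}.\tag{6}$$

*Moreover, for all $x\ge0$,*

$$\mathbb P(M>x)\le n^Ce^{-cx/n}.\tag{7}$$

### D. Loads Arbitrarily Close to Capacity

Close to capacity, no fixed loss of service rate is affordable. Moreover, the violation probabilities at adjacent thresholds differ only by a factor of about $e^{-\eta n}$, and $\eta$ can be arbitrarily small. The error term must therefore carry a factor $\eta$.

**Proposition 2.** *There is a constant $\gamma>0$ with the following property. Let Assumption 1 hold with $1-p<\gamma/n$, and let $\eta$ be the root in Lemma 2 for $Z=A(0)-S(0)$. Then, with $y_0=\lceil C\log^2n\rceil$,*

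$$\mathbb P(M'>x,\ Y'\le x-y_0)\le\eta\,e^{-\eta x}\qquad\text{for all }x\ge0.\tag{8}$$

The proof is in Appendix D and has two ideas.

First, of any two queues, the one with the older HOL packet is served at least $1/\alpha$ times as often. This keeps all HOL packets close in age. A live server can then idle in front of a large backlog only after a rare event that is local in time.

Second, this event matters only if the pooled walk comes close to $x$ and never crosses it. That requirement supplies the factor $\eta$.

## V. Conclusion

For large systems with bounded i.i.d. traffic of variance bounded below, D-SSG needs a deadline at most one time-slot later than the best causal scheduler. This holds at every load below capacity and for all thresholds up to $e^{cn}$.

We have not optimized the constants, and our $n_0$ is not meant to cover the system sizes simulated in [1]. Away from capacity, we do not prove (4) for $b>e^{cn}$. For correlated traffic we prove two slots with an error term, and whether one slot suffices remains open.

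## Appendix A: Proof of Lemma 2

We first record a size-bias inequality (see [18]). Let $X$ be a sum of independent variables $X_i\in[0,L]$, with $\mathbb EX=\mu$. For $s>0$,

$$s\,\mathbb P(X>s)\le\sum_i\mathbb E[X_i;X>s]\le\sum_i\mathbb EX_i\;\mathbb P(X-X_i>s-L)\le\mu\,\mathbb P(X>s-L).\tag{9}$$

The function $\log\mathbb Ee^{\zeta Z}$ vanishes at 0 and has slope $-n\delta$ there. For $0\le\zeta\le1$, its second derivative lies between $e^{-L}vn$ and $Cn$. The lower bound holds because tilting reduces each probability in the law of $A_i$ by a factor of at most $e^L$. For small $\delta_0$, this gives the root $\eta$ and its bounds.

The upper bound in (3) is the maximal inequality for the exponential martingale. Stopping that martingale at the first passage above $y$ gives

$$1\le e^{\eta y}\,\mathbb P(Z^*>y)\,\sup_{s\ge0}\mathbb E\big[e^{\eta(Z-s)}\mid Z>s\big].$$

The variable $Z+n$ is a sum of independent variables in $[0,L]$, with mean below $n$. By (9), for all $s\ge0$ and integers $i\ge0$,

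$$\mathbb P(Z>s+n/16+iL)\le(16/17)^i\,\mathbb P(Z>s).$$

For small $\delta_0$, the supremum is therefore at most $e^{\eta n/16}(1+C\eta)\le e^{\eta n/8}$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

All probabilities here are conditional on $\mathbf A$, and the policy is $G_K$.

**Proof of Lemma 3.** Say that a packet is *overtaken* once a younger packet is served while it waits. Suppose $\rho_a>0$, and let $z$ be the oldest packet at $\tau_a$, in queue $i$.

Let $z_0$ be the last packet of queue $i$, up to and including $z$, that had not been overtaken when it became HOL. It exists because the first packet of the queue qualifies. Write $z_0,z_1,\dots,z_m=z$ for the consecutive packets of queue $i$. Each $z_l$ with $l\ge1$ was overtaken while waiting behind its predecessor. So queue $i$ is nonempty from the time $z_0$ becomes HOL until $\tau_a$.

Let $z_0$ have arrived in slot $a-r$, so that $\rho_a\le r+1$. Consider the packets from slots $a-r+1,\dots,a$. None had been served when $z_0$ became HOL. Each belongs to one of three classes.

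1. *It is in queue $i$, or is still present at $\tau_a$.* These packets lie in fewer than $K$ queues, so there are at most $KLr$ of them.

2. *It was served from another queue while the HOL packet of queue $i$ was younger than it.* Then it lies, in age, between some $z_{l-1}$ and $z_l$, and it was still waiting when $z_l$ became HOL. It was therefore waiting when $z_l$ was overtaken. The overtaking server made at most $K$ inspections, so for each $l$ these packets lie in fewer than $K$ queues.

   Packets of the same queue and slot are consecutive in age. Hence each slot meets at most two nonempty gaps $(z_{l-1},z_l)$, and this class has at most $2KLr$ packets.

3. *It was served from another queue while the HOL packet of queue $i$ was older than it.* Then its server made a failed inspection of one of $z_0,\dots,z_m$.

If $r\ge R_a$, class 3 has at least $\kappa nr-3KLr\ge\kappa nr/2$ packets. Queue $i$ receives at most $2Lr$ packets in slots $a-r,\dots,a$, and $\mathbb E\alpha^{-\Gamma/2}=1+\sqrt\alpha\le2$. A Chernoff bound and a union bound over $i$ and $r$ give, for $r_0\ge R_a$,

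$$\mathbb P(\rho_a>r_0)\le\sum_{r\ge r_0}n\,4^{Lr}\alpha^{\kappa nr/4}\le\alpha^{\kappa nr_0/5}.$$

Since $3KL(r+1)\le\kappa nr/10$ for $r\ge1$,

$$\mathbb E\alpha^{-3KL\rho_a}\le\alpha^{-3KLR_a}+\sum_{r\ge R_a}\alpha^{\kappa nr/10}\le2\alpha^{-3KLR_a}.\qquad∎$$

**Proof of Lemma 4.** Let $E_u$, for $0\le u\le T$, be the event that slot $-u-1$ is the last slot before 0 that ends with fewer than $K$ nonempty queues. These events cover the sample space. On $E_u$, the backlog at the end of slot $-u-1$ is at most $KL\rho_{-u-1}$. Also, every server from slot $-u$ until $\tau_0$ sees at least $K$ nonempty queues.

Among the $nu+x$ servers starting from slot $-u$, let $J$ count those that see at least $K$ nonempty queues and idle. Let $J'$ count the servers that idle after $\tau_0$ while the system is nonempty. On $E_u\cap\{M>x\}$, each of the $nu+x$ servers removes a packet or is counted in $J$ or $J'$. Hence

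$$x-D_u\le KL\rho_{-u-1}+J+J'.\tag{10}$$

Put $\lambda=1/(\alpha+\alpha^K)$, so that $1\le\lambda\le1/\alpha$ and

$$\mathbb E\lambda^\Gamma=\frac q{1-\alpha\lambda}=\frac{q(\alpha+\alpha^K)}{\alpha^K}\le\alpha^{-K}.$$

Every server counted in $J'$ inspects the queue that empties last. There are fewer than $K$ candidates for this queue, each with at most $L\rho_0$ packets. Given the history at $\tau_0$, the mean of $\lambda^{J'}$ is thus at most $K\alpha^{-KL\rho_0}$.

That history determines $J$, $\rho_{-u-1}$ and $\rho_0$. Markov's inequality applied to (10) gives

$$\mathbb P(E_u,\,M>x)\le K\lambda^{-(x-D_u)}\,\mathbb E\big[\alpha^{-KL\rho_{-u-1}}\alpha^{-J}\alpha^{-KL\rho_0}\big].$$

A server that sees at least $K$ nonempty queues idles with probability $\alpha^K$. Hence $\mathbb E\alpha^{-3J}\le(1+\alpha^{K-3})^{x+nu}$. Apply Hölder's inequality with three equal exponents, together with Lemma 3. Finally, since $x-D_u\le x+nu$,

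$$\lambda^{-(x-D_u)}\le\alpha^{x-D_u}e^{(x+nu)\alpha^{K-1}}.$$

Summing over $u$ gives (5). ∎

## Appendix C: Proof of Proposition 1

Let $K$ be the least integer with $\alpha^{K-3}\le U^{-2}$. Then $K\le C\log U$ and $\alpha^{-K}\le U^C$. For $x\le nU$,

$$e^{2(x+nu)\alpha^{K-3}}\le e^{1+u/U}.\tag{11}$$

Take $\kappa=v/(2L)\le p/2$. Hoeffding's inequality gives $\mathbb P(R_a>r)\le e^{-cnr}$ for $r\ge1$. If the constant in $U\le e^{cn}$ is small enough, then Lemma 4 applies and $\mathbb E\alpha^{-2KLR_a}\le2\alpha^{-2KL}$. By Cauchy–Schwarz, the variables

$$V_u=\alpha^{-KL(R_{-u-1}+R_0)}$$

satisfy $\mathbb EV_u\le U^C$.

Since $\mathbb ED_u\le n-\gamma u$ and $U\ge n^2$, Hoeffding's inequality also gives

$$\mathbb P\big(D_u>-\gamma u/2\text{ for some }u>U\big)\le\sum_{u>U}e^{-c'u/n}\le e^{-cU/n}.\tag{12}$$

Discard this event and the event $\{Y>x-y\}$, and apply (5) on the rest. The terms with $u>U$ have total expectation at most $U^Ce^{-cU}$.

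For $u\le U$ we have $\alpha^{x-D_u}\le\alpha^{\max(x-Y,y)}$. The right side is increasing in the arrivals, while $V_u$ is decreasing in them. Harris' inequality [19] states that such functions of independent variables are negatively correlated. Hence

$$\mathbb E\big[V_u\,\alpha^{\max(x-Y,y)}\big]\le U^C\,\mathbb E\alpha^{\max(x-Y,y)}.$$

Summing over $u\le U$ proves (6).

For (7), take the value of $K$ that corresponds to $U=n^2$. With $\zeta=4\gamma/(nL^2)$, Hoeffding's lemma gives $\mathbb Ee^{\zeta(A(0)-n+\gamma/2)}\le1$. By the maximal inequality, $D_u\le x/2-\gamma u/2$ for all $u$, except with probability $e^{-\zeta(x/2-n)}\le Ce^{-cx/n}$. Outside this exceptional event, (5) contributes at most

$$n^C\sum_{u\ge0}e^{2(x+nu)/n^4}\alpha^{x/2+\gamma u/2}\le n^{C'}e^{-cx}.\qquad∎$$

## Appendix D: Proof of Proposition 2

The policy is now D-SSG itself, and $p\ge1/2$. The constants in Steps 1–3 do not depend on $\gamma$.

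Let the *environment* $\mathcal E$ consist of the arrivals and the set of dead servers. It determines $Y'$ and all $D'_u$. Given $\mathcal E$, the live servers have independent connectivity vectors, each conditioned to be nonzero. A live server that sees $m$ nonempty queues therefore behaves as follows.

- It serves the queue with the $k$-th oldest HOL packet with probability $q\alpha^{k-1}/(1-\alpha^n)$.
- It idles with probability $(\alpha^m-\alpha^n)/(1-\alpha^n)\le\alpha^m$.

**Step 1: no queue gets far ahead of another.** Put $\lambda=(1+\alpha)/(2\alpha)$ and $\mu=(1+\alpha)/2$. Then $\alpha(\lambda-1)=1-\mu$ and $\lambda\mu>1$. Fix $\epsilon\in(0,1)$ with $\lambda^{1-\epsilon}\mu^{1+\epsilon}>1$. Define two events.

- $B(a,r)$: in slots $a-r+1,\dots,a$, some queue receives a number of packets outside $[(1-\epsilon)pr,(1+\epsilon)pr]$. Its probability is at most $2ne^{-cr}$.
- $H(a,r)$: at some moment, a queue $j$ has been served all its packets from slots $\le a$, while a queue $i$ still holds a packet from a slot $\le a-r$.

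We claim that if no $B(a,r')$ with $r'\ge r$ occurs, then

$$\mathbb P(H(a,r)\mid\mathcal E)\le Cn^2e^{-cr}.\tag{13}$$

Call the oldest unserved packet of a queue its *pointer*, whether or not that packet has arrived. If there is none, the pointer is infinitely young.

Suppose $H(a,r)$ occurs at moment $\tau$. Let $\sigma$ be the start of the maximal interval ending at $\tau$ in which the pointer of $i$ is older than that of $j$. Let $z$ be the pointer of $i$ at $\sigma$. It is from a slot $a-r'$ with $r'\ge r$.

Either $\sigma$ is the initial moment, or the pointer of $j$ has just passed $z$. In both cases, the pointer of $j$ at $\sigma$ is its first packet younger than $z$. For fixed $(i,j,z)$, the moment $\sigma$ is the first at which the two pointers take these values. It is therefore a stopping time.

Let $N_i$ and $N_j$ count the services of the two queues after $\sigma$. While the pointer of $i$ is the older one, a live server is at most $\alpha$ times as likely to serve $j$ as to serve $i$. Since $\alpha(\lambda-1)=1-\mu$, the process $\lambda^{N_j}\mu^{N_i}$ is a supermartingale until the order changes.

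At $\tau$ we have $N_j\ge(1-\epsilon)pr'$ and $N_i\le L+(1+\epsilon)pr'$. The supermartingale has then reached $\mu^Le^{cr'}$, which has probability at most $Ce^{-cr'}$. Summing over $i$, $j$, $r'$ and the at most $L$ choices of $z$ proves (13).

**Step 2: large losses require a local rare event.** Let $\Delta_u$ be the backlog at the end of slot $-u-1$ if a live server idles in that slot, and 0 otherwise. Let $\Delta_*$ count the live servers that idle from slot 0 until the system is empty.

Let $-u-1$ be the last slot before 0 in which a live server idles, with $u=T$ if there is none. For this $u$,

$$M'=D'_u+\Delta_u+\Delta_*.\tag{14}$$

For $d$ above a constant, put $r(d)=\lfloor\max(\sqrt d,d/n)/L\rfloor$. We claim that for $(\Delta,a)=(\Delta_u,-u-1)$ and for $(\Delta,a)=(\Delta_*,0)$,

$$\mathbb P(\Delta\ge d\mid\mathcal E)\le Cn^2e^{-c\,r(d)}+\sum_{r\ge r(d)}\mathbf 1_{B(a,r)}.\tag{15}$$

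Write $r=r(d)$. By (13), it suffices to bound the probability outside $H(a,r)$.

*The case $\Delta_u$.* When a live server idles, some queue is empty. Outside $H(a,r)$, every queue then holds at most $Lr$ packets. So $\Delta_u\ge d$ requires at least $d/(Lr)$ nonempty queues at that moment. For $d\ge n^2$ this means all $n$ queues, which is impossible. For $d<n^2$ it means at least $\sqrt d$ queues. The probability that one of the $n$ servers of the slot idles in such a state is at most $n\alpha^{\sqrt d}\le n\alpha^r$.

*The case $\Delta_*$.* Consider the first moment after the arrivals of slot 0 at which some queue is empty. No live server in a slot $\ge0$ idles before it. Outside $H(0,r)$, each queue holds at most $Lr$ packets at that moment.

Starting from any such state, a backlog of $k$ packets occupies at least $m=\lceil k/(Lr)\rceil$ queues. The number of idle live servers at backlog $k$ is dominated by a geometric variable with ratio $\alpha^m$. The conditional mean of $\alpha^{-\Delta_*/2}$ is therefore at most

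$$\prod_{m\ge1}(1-\alpha^{m-1/2})^{-Lr}\le e^{Cr}.$$

The probability that $\Delta_*\ge d$ from such a state is at most $e^{Cr}\alpha^{d/2}\le e^{-r}$. This proves (15).

**Step 3: approaching $x$ without crossing it.** Let $B$ be any event determined by the arrivals of $r$ consecutive slots, and let $B_a$ be its translate ending at slot $a$. Put $w=4Lnr$. We claim that

$$\mathbb P(B_0,\ x-w<Y'\le x)+\sum_{u\ge0}\mathbb P(B_{-u-1},\ D'_u>x-w,\ Y'\le x)\le C\,\mathbb P(B)\,\eta w^3e^{6\eta w}e^{-\eta x}.\tag{16}$$

For the first term, let $Z^*=\sup_{u\ge r-1}(D'_u-D'_{r-1})$. This variable is independent of $B_0$, obeys (3), and satisfies $|Y'-Z^*|\le Lnr$. The term is thus at most $\mathbb P(B)$ times

$$\mathbb P(x-2w<Z^*\le x+w)\le e^{-\eta(x-2w)}-e^{-\eta(x+w+n/8)}\le4\eta w\,e^{-\eta(x-2w)}.$$

The $u$-th event in the sum implies three events that depend on disjoint sets of slots:

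1. $D'_u>x-w$, and $D'_k\le x$ for all $k\le u$;
2. $B_{-u-1}$;
3. $\sup_{k\ge u+r}(D'_k-D'_{u+r})\le2w$.

The third holds because $D'_{u+r}\ge D'_u-nr$. By (3), its probability is at most $3\eta w$.

The sum over $u$ of the probabilities of the first event is the expected number $g$ of visits of $D'_u$ to $(x-w,x]$ before it first exceeds $x$. To bound $g$, put

$$\xi=e^{\eta(x-w-n)},\qquad F_u=\big((e^{\eta D'_u}-\xi)^+\big)^2.$$

Since $e^{\eta D'_u}$ is a martingale, $F_u$ is a submartingale. At a visit, the next value of $e^{\eta D'}$ is at least $\xi$, because the increments of $D'$ are at least $-n$. The expected increment of $F$ there is a conditional variance. It is at least $\eta^2\xi^2\operatorname{Var}(Z)\ge\eta^2\xi^2$, since $\operatorname{Var}(Z)\ge nv\ge1$.

Stop $F$ when $D'$ first exceeds $x$. The stopped process is at most $\xi^2(e^{2\eta w}-1)^2$, and it is zero unless $Y'>x-w-n$. Hence

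$$g\le\eta^{-2}(e^{2\eta w}-1)^2\,\mathbb P(Y'>x-w-n)\le4w^2e^{4\eta w}e^{-\eta(x-2w)}.$$

Multiplying the three bounds proves (16).

**Step 4: summation.** Suppose $M'>x$ and $Y'\le x-y_0$. For the $u$ in (14), let $d=\max(\Delta_u,\Delta_*)$. Then $d>y_0/2$ and $x-2d<D'_u\le Y'\le x$. Also, $2d\le4Lnr$ for every $r\ge r(d)$.

Take a union bound over $d$, over which of the two variables attains the maximum, and, for $\Delta_u$, over $u$. Condition on $\mathcal E$ and apply (15). Then apply (16), with $B$ the sure event and $r=r(d)$ for the first term of (15), and with $B_a=B(a,r)$ for the other terms. Since $\eta\le C\gamma/n$, we have $6\eta w\le C\gamma r$. Therefore

$$\mathbb P(M'>x,\ Y'\le x-y_0)\le\eta e^{-\eta x}\,n^C\sum_{d>y_0/2}\ \sum_{r\ge r(d)}r^3e^{-cr+C\gamma r}.$$

Fix $\gamma$ so that $C\gamma\le c/2$. Since $r(d)\ge\sqrt d/(2L)$, the double sum is at most $Ce^{-c\sqrt{y_0}}$. A large enough constant in $y_0$ gives (8). ∎

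## Appendix E: Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1 and Corollary 1.** We distinguish three ranges of the load.

In Cases 1 and 2, take $U=\lceil e^{\epsilon n}\rceil$, where the small constant $\epsilon$ is chosen last. Let $b\le\sqrt U$ and $x=n(b+2)$. The remainder $e^{-cU/n}$ in (6) and (12) is then at most $\alpha^{n(b+3)}$ for large $n$, even after multiplication by any fixed power of $U$.

*Case 1: $1-p\ge\delta_0$.* Put $w=\delta_0n/4$, and let $0\le j\le b+1$. For $s\ge n(u+j+1)-2w$, we have $\mathbb EA(-u,0)/s\le1-\delta_0/2$. Applying (9) $\lfloor w/L\rfloor$ times gives

$$\mathbb P(D_u>n(j+1)-w)\le e^{-c_1n}\,\mathbb P(D_u>nj)$$

for a constant $c_1>0$. Summing over $u\le U$ and using (12),

$$\mathbb P(Y>n(j+1)-w)\le(U+1)e^{-c_1n}\,\mathbb P(Y>nj)+e^{-cU/n}.$$

Now split the range of $Y$ at the points $nj$ and $n(j+1)-w$. This gives

$$\mathbb E\alpha^{(x-Y)^+}\le\alpha^x+\sum_{j=0}^{b+1}\alpha^{n(b+1-j)}\Big[\alpha^w\,\mathbb P(Y>nj)+\mathbb P(Y>n(j+1)-w)\Big].$$

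Since $\mathbb P(Y>0)\ge1/2$, inequality (2) gives $P_\pi(b)\ge\alpha^{n(b+1)}/2$. Applying (2) to each term as well,

$$\mathbb E\alpha^{(x-Y)^+}\le\Big[2\alpha^n+(b+2)\big(\alpha^w+(U+1)e^{-c_1n}\big)\Big]P_\pi(b)+(b+2)e^{-cU/n}.$$

By (6) with $y=0$, $P_G(b+1)$ is at most $2U^C$ times this quantity, plus $e^{-cU/n}$. For small $\epsilon$, the result is at most $P_\pi(b)$.

*Case 2: $\gamma/n\le1-p<\delta_0$.* Apply Lemma 2 with $Z=A(0)-n$, so that $\eta n\ge c$. We have $\mathbb P(Y>x-n/2)\le e^{-\eta n(b+1/2)}$. Since $e^\eta\le\alpha^{-1/2}$,

$$\mathbb E\alpha^{\max(x-Y,\,n/2)}\le\alpha^{n/2}e^{-\eta n(b+1/2)}+\sum_{k\ge n/2}\alpha^ke^{-\eta(x-k-n)}\le C\alpha^{n/4}e^{-\eta n(b+1/2)}.$$

Use (6) with $y=n/2$. For small $\epsilon$,

$$P_G(b+1)\le(1+e^{-cn})e^{-\eta n(b+1/2)}\le e^{-\eta n(b+1/8)}\le\mathbb P(Y>n(b+1))\le P_\pi(b).$$

The last two steps use (3) and (2).

In both cases, if $b>\sqrt U$, then (7) gives $P_G(b+1)\le n^Ce^{-cb}\le e^{-cb/2}$.

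*Case 3: $1-p<\gamma/n$.* Let $\eta$ be as in Proposition 2. By (8),

$$\mathbb P(M'>x)\le e^{-\eta(x-y_0-n)}+\eta e^{-\eta x}\le e^{-\eta(x-n-y_0-1)}\le e^{-\eta(x-9n/8)}.$$

The variable $M'$ is determined by the state after the arrivals of slot 0 and the connectivity vectors of the subsequent live servers. It is therefore independent of $(S(t))_{t\ge0}$. Put

$$\phi=\mathbb Ee^{-\eta S(0)}=\big(\alpha^n+(1-\alpha^n)e^{-\eta}\big)^n\le e^{-3\eta n/4}.$$

For every $b\ge0$,

$$P_G(b)\le e^{9\eta n/8}\phi^{b+1}.$$

On the other hand, $Y'-S(0)$ is independent of $S(1,b)$. By (1) and (3), every policy satisfies

$$P_\pi(b)\ge\mathbb P\big(Y'-S(0)>S(1,b)\big)\ge e^{-\eta n/8}\phi^b.$$

Hence $P_G(b+1)/P_\pi(b)\le e^{5\eta n/4}\phi^2\le1$, which completes the proof of Theorem 1. Likewise $P_G(b)/P_\pi(b)\le e^{\eta n/2}$. Since $\eta\le C(1-\alpha^n-p)$, this proves Corollary 1. ∎

**Proof of Theorem 2.** Under D-SSG, $Q(0)\le M'\le M$.

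If $1-p<\gamma/n$, summing (8) over $x$ gives $\mathbb EM'\le\mathbb EY'+y_0+2$.

Otherwise, take $U=n^2$ and $y=\lceil C'\log n\rceil$ with $C'$ large. Sum (6) over $x\le n^3$ and (7) over $x>n^3$. This gives $\mathbb EM\le\mathbb EY+y+2$.

In both cases, Lemma 1 completes the proof. ∎

## Appendix F: Proof of Theorem 3

Condition on a regular arrival sequence, and let $T\ge U+h$. Let $-s$ be the last slot $\le0$ with an arrival. By (R1), $s<h\le n$.

Move the time origin to $-s$ and replace $b$ by $b+s$. This does not change the violation events. With the new origin, (R1) and (R2) give

$$R_{-u}\le h+2+u/U\quad(u\ge0),\qquad D_u\le ns-2u\le-u\quad(u>U).$$

Also, $Y=\max_{u\le U}D_u\ge1$.

Choose $K$ as in Appendix C. Lemma 4 applies because $\log U\le cn$. Let $x\le nU$, and use (11). The terms of (5) with $u\le U$ sum to at most $U^{Ch}\alpha^{x-Y}$. Since $KL/U\le1/2$, the remaining terms sum to at most

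$$U^{Ch}\alpha^x\sum_{u>U}e^{u/U}\alpha^{u/2}.$$

After enlarging $C$, we obtain

$$\mathbb P(M>x\mid\mathbf A)\le U^{Ch}\alpha^{x-Y}.\tag{17}$$

Choose $j\ge0$ with $nj<Y\le n(j+1)$. If $j\ge b+1$, every policy violates the threshold $b$. Otherwise, by the proof of (2), a causal policy violates it with conditional probability at least

$$\alpha^{n(b+1-j)}\ge\alpha^{n(b+2)-Y}.$$

Comparing with (17) at $x=n(b+2)$ gives the one-slot bound with factor $U^{Ch}$. At $x=n(b+3)$ the factor becomes $U^{Ch}\alpha^n$. This is at most 1 if the constant in $h\log U\le cn$ is small enough.

Finally, average over the regular sequences, add $\varepsilon$ for the others, and let $T\to\infty$. ∎
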